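\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ds}{\dot\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\oracle}{\mathtt{A}}
\newcommand{\subopt}{\mathsf{SubOpt}}
\newcommand{\mis}{\mathsf{m}}
\newcommand{\ind}{\mathbf{1}}
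\DeclareMathOperator{\tr}{tr}

\title{Preference-Based Reinforcement Learning with $\Ot(d)$ Oracle Calls:\\ Regret Governed by the Returns of Near-Optimal Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider reinforcement learning (RL) from Bradley--Terry comparisons of trajectories, in a general Markov decision process with a $d$-dimensional linear reward and access to a PAC-RL oracle. Schlaginhaufen, Ouhamma and Kamgarpour obtained regret $\Ot(\sqrt{\kappa d^3T})$ with $T$ oracle calls, where $\kappa$ is exponential in the effective horizon. We give a polynomial-time meta-algorithm that calls the oracle $\Ot(d)$ times in total, collects its labels in polylogarithmically many batches, and has regret
\[
\Ot\big((d+\sqrt{\kappa_\eta})\sqrt T+\kappa/\eta\big)\qquad\text{simultaneously for all }\eta\in(0,1].
\]
Here $\kappa_\eta\le\kappa$ is an isoperimetric constant of the return distributions of the $\eta$-optimal policies that the oracle may output. It equals $4$ for deterministic returns and is $\cO(\log^2\kappa)$ for unimodal returns, and the algorithm does not need to know it. Lower bounds show that none of the three terms can be dropped, and that $\Omega(d)$ oracle calls are needed for sublinear regret.
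\end{abstract}

\section{Introduction}

In many control tasks it is easier to say which of two behaviors is better than to write down a reward. Reinforcement learning from human feedback (RLHF) builds on this observation. It fits a reward to comparisons of trajectories and passes that reward to an ordinary RL method \citep{christiano2017}. Such a pipeline has three costs: the reward lost while learning, the number of times the RL method is run, and the number of times the learner waits for its annotators.

Most theory concerns the first cost. Under the Bradley--Terry model with linear rewards, regret and sample complexity bounds are known for optimistic algorithms \citep{saha2023}, for experimental design \citep{zhan2024}, and for randomized exploration \citep{wu2024}. \citet{wang2023} reduce RLHF to reward-based RL. Our starting point is the meta-algorithm of \citet{sok2025}, which works in any Markov decision process (MDP) equipped with a probably approximately correct (PAC) RL oracle. Their main theorem bounds the regret after $T$ rounds by $\Ot(\sqrt{\kappa d^3T})$, where $1/\kappa$ is the smallest slope of the sigmoid over all conceivable differences of returns. The oracle is called in every round, and the authors ask whether fewer calls would suffice.

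Each of the factors $d^{3/2}$ and $\sqrt\kappa$ has been reduced in a bandit model. For linear bandits with observed rewards, \citet{gopalan2026} attains regret $\cO(d\sqrt T)$ with one linear optimization per round. For dueling bandits, \citet{di2024} and \citet{benyahmed2026} move $\kappa$ to a lower-order term; see also \citet{chen2025} and \citet{zhang2026}. In a dueling bandit this is possible because two near-optimal arms have nearly equal rewards, so that comparing them is informative. In an MDP, even two rollouts of the optimal policy can have very different returns.

We show that the price of this randomness is set by the \emph{gaps} in the return distribution. Two distant returns can be compared through a chain of intermediate ones, provided that these occur often enough. We also show that $\Ot(d)$ policies are enough to exploit such chains.

\paragraph{Contributions}
\begin{itemize}
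\item We introduce the local saturation constant $\kappa_\eta$ and prove the regret bound $\Ot((d+\sqrt{\kappa_\eta})\sqrt T+\kappa/\eta)$ under the assumptions of \citet{sok2025} (Theorem~\ref{thm:regret}). If the near-optimal outputs of the oracle have unimodal returns, the leading term is $\Ot(d\sqrt T)$, however widely these returns are spread. The final policy satisfies a corresponding guarantee (Theorem~\ref{thm:pac}).
\item The same algorithm makes $\Ot(d)$ oracle calls in place of $T$, which answers the question above. It uses $\Ot(1)$ batches of labels.
\item We prove lower bounds for each term of the regret and for the number of oracle calls (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation} We write $\norm{x}_M^2=x^\top Mx$ and $\sigma(u)=1/(1+e^{-u})$. The letters $C,c$ denote positive absolute constants that may change from line to line. For $T$ rounds and failure probability $\delta\in(0,1)$, put
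\[
\ell=\log(edT/\delta).
\]
The notation $\Ot$ in our bounds hides only absolute constants and powers of $\ell$.

\paragraph{Setting} The MDP has arbitrary dynamics, discount $\gamma\in(0,1)$ and effective horizon $H_\gamma=1/(1-\gamma)$. Its reward is $\ip{\theta^*}{\phi(s,a)}$, with known features $\norm{\phi(s,a)}\le L$ in $\R^d$ and an unknown parameter $\norm{\theta^*}\le B$. A trajectory $\tau$ has feature $\phi(\tau)=\sum_{h\ge0}\gamma^h\phi(s_h,a_h)$ and return $\ip{\theta^*}{\phi(\tau)}$. For a policy $\pi$, let $P_\pi$ be the law of $\phi(\tau)$ and $\phi(\pi)$ its mean. The value of $\pi$ is $V^\pi=\ip{\theta^*}{\phi(\pi)}$, and $\pi^*$ is an optimal policy.

\paragraph{Interaction protocol} In round $t$ the learner chooses policies $\pi_t,\pi_t'$ and observes independent rollouts $\tau_t,\tau_t'$. It may request one label $y_t\in\{0,1\}$ for this pair. A set of labels is a \emph{batch} if none of them is used before all the corresponding pairs have been generated.

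\paragraph{Preference model}
\begin{assumption}[Bradley--Terry model]
Given the past and the two rollouts, $y_t$ is Bernoulli with mean $\sigma(\ip{\theta^*}{\phi(\tau_t)-\phi(\tau_t')})$.
\end{assumption}
As in \citet{sok2025}, let $\kappa=1/\ds(2BLH_\gamma)=4\cosh^2(BLH_\gamma)$. Except in the lower bounds, we divide the features by $2LH_\gamma$ and multiply all parameters by $2LH_\gamma$. This leaves returns unchanged and gives
\[
\norm{\phi(\tau)}\le\tfrac12,\qquad \norm{\theta^*}\le S:=\log\kappa,\qquad S\ge1 .
\]

\paragraph{Regret and suboptimality} Let $\subopt(\pi)=V^{\pi^*}-V^\pi\in[0,S]$ and
\[
R(T)=\tfrac12\sum_{t=1}^T\big(\subopt(\pi_t)+\subopt(\pi_t')\big).
\]

\paragraph{RL oracle}
\begin{assumption}[PAC-RL oracle]
For any $\theta\in\R^d$, $\eps>0$ and $\delta'\in(0,1)$, the call $\oracle(\theta,\eps,\delta')$ returns a policy that maximizes $\ip{\theta}{\phi(\pi)}$ up to $\eps$ with probability at least $1-\delta'$.
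\end{assumption}
Following \citet{sok2025}, we do not charge the oracle's internal samples to the regret. We write $\Pi$ for any class containing all possible outputs of the oracle. It may be the class of all policies, and the learner need not know it.

\paragraph{Local saturation} Let $r$ be the random return of $\pi$, and let $F_\pi(v)=\E\,\sigma(v-r)$. This is the probability that a trajectory with return $v$ is preferred to a rollout of $\pi$.

\begin{definition}
The saturation of a policy $\pi$, and the local saturation at scale $\eta$, are
\[
\kappa(\pi)=\sup_{v\in\R}\Big(\frac{2F_\pi(v)(1-F_\pi(v))}{F_\pi'(v)}\Big)^2,\qquad
\kappa_\eta=\sup\{\kappa(\pi):\pi\in\Pi,\ \subopt(\pi)\le\eta\}.
\]
\end{definition}

Up to a factor of two, $\kappa(\pi)^{-1/2}$ is the Cheeger constant \citep{bobkov1997} of the return plus independent logistic noise.

\begin{proposition}\label{prop:kappa}
Let $r,r'$ be independent returns of $\pi$.
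\begin{enumerate}
\item[(a)] $4\le\kappa(\pi)\le\E[1/\ds(r-r')]\le\kappa$. In particular, $\kappa(\pi)=4$ if $r$ is deterministic.
\item[(b)] If $r$ can be coupled with a unimodal random variable $Y$ so that $|r-Y|\le1$, then $\kappa(\pi)\le C\log^2\kappa$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:kappa}. For example, suppose that $r$ is uniform on an interval of length $2BLH_\gamma$. Then even the averaged constant $\E[1/\ds(r-r')]$ is exponential in the horizon, while $\kappa(\pi)$ is at most quadratic.

\section{Mirrored randomized preference optimization}

\subsection{Algorithm}

The algorithm proceeds in \emph{trials}. It maintains a target accuracy $\eps$, a run length $m$, a center $\hat\theta$ around which it explores, and a proxy $\bar\theta$ with which it predicts how informative a comparison will be. All four are frozen during a trial. For sufficiently large absolute constants $c_1,\dots,c_4$, chosen in this order, set
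\begin{equation}\label{eq:params}
\begin{gathered}
N=\lceil c_1d\ell^2\rceil,\quad \lambda=c_2\ell^4,\quad \alpha=c_3\ell^4,\quad m_0(\eps)=\lceil c_4d\ell^{11}/\eps^2\rceil,\quad A=300\lambda S^2,\\
J=\lceil\log_2(4T)\rceil,\quad \lambda_j=4^{J-j}\lambda,\quad \rho_j=c_1\sqrt{\ell/\lambda_j}\le\tfrac14\ \ (j\le J),\quad \delta'=\delta/(300NT).
\end{gathered}
\end{equation}

\paragraph{Reward estimation} We need an estimator whose error behaves like centered Gaussian noise. Existing results of this type for maximum likelihood require a warm-up condition on the design \citep{jun2021}, which our designs need not satisfy. We therefore straighten the link around a preliminary prediction. For $p\in\R$ and $\rho\in(0,\frac14]$, define
\begin{gather*}
\chi_\rho(h)=\operatorname{sign}(h)\min\{|h|,(2\rho-|h|)_+\},\qquad Q_p(h)=\sigma(p+h)-\sigma(p)-\ds(p)h,\\
\sigma_{p,\rho}(u)=\sigma(u)-Q_p(\chi_\rho(u-p)).
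\end{gather*}
This function is increasing (Lemma~\ref{lem:link}). It is the tangent to $\sigma$ at $p$ when $|u-p|\le\rho$, and it equals $\sigma$ when $|u-p|\ge2\rho$.

Suppose that labeled feature differences $(x_i,y_i)$ are split into blocks $\cI_1,\dots,\cI_J$. Start from the function $p_0\equiv0$. For $j=1,\dots,J$, let $\theta_j$ solve
\begin{equation}\label{eq:est}
\lambda_j\theta+\sum_{i\in\cI_j}\big[\sigma_{p_{j-1}(x_i),\rho_j}(\ip{\theta}{x_i})-y_i\big]x_i=0,
\end{equation}
and let $p_j(x)$ be the point of $[\ip{\theta_j}{x}-\rho_j,\ip{\theta_j}{x}+\rho_j]$ closest to $p_{j-1}(x)$. Equation~\eqref{eq:est} is the optimality condition of a smooth, strongly convex program, which we treat as solved exactly. Combining intervals of several widths is in the spirit of \citet{lepski1991}.

\paragraph{Mirrored exploration} We draw a Gaussian vector $g$, call the oracle at $\hat\theta+g$ and $\hat\theta-g$, and execute the two policies for many rounds. Both signs of a perturbation are also used by \citet{kitamura2026}. For us they provide a certificate: the observed values of $\ip{g}{\phi(\tau)-\phi(\tau')}$ bound the regret of the pair without any label. A costly pair can thus be abandoned early, and a cheap pair can be reused.

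\paragraph{Algorithm statement} If $\kappa>T$, our bounds hold for any learner, and we simply execute one output of the oracle throughout. Otherwise we run Algorithm~\ref{alg}. Apart from the oracle calls, its running time is polynomial in $d$ and $T$.

\begin{algorithm}[ht]
\caption{\texttt{MRPO} (mirrored randomized preference optimization)}\label{alg}
\textbf{Initialize:} $\hat\theta=\bar\theta=0$, $\eps=S$, $m=m_0(\eps)$. Repeat the following trial until $T$ rounds have been used.
\begin{enumerate}
\item Let $n=Nm$ and $\pi_0=\oracle(\hat\theta,\eps,\delta')$. Execute $(\pi_0,\pi_0)$ for $n$ rounds. The \emph{pool} $\cZ_1$ is the multiset of the $2n$ observed trajectory features.
\item For each \emph{run} $s=1,\dots,N$, compute
\[
M_s=AI+\frac1n\sum_{z,z'\in\cZ_s}\ds(\ip{\bar\theta}{z-z'})(z-z')(z-z')^\top .
\]
Draw $g_s\sim\mathcal N(0,\alpha^2M_s^{-1})$ and let $\pi_s^\pm=\oracle(\hat\theta\pm g_s,\eps,\delta')$. Execute $(\pi_s^+,\pi_s^-)$ for up to $m$ rounds. If the running sum of $\ip{g_s}{\phi(\tau^+)-\phi(\tau^-)}$ exceeds $m\eps$, stop and call the run \emph{aborted}. Add the features observed in the run to $\cZ_s$ to obtain $\cZ_{s+1}$.
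\item In each of $Jn$ rounds, draw two entries of $\cZ_{N+1}$ independently and uniformly, execute the policies that produced them, and record the new feature difference $x_i$. Request the labels $y_i$ of these pairs as one batch.
\item Split the batch into $J$ blocks of size $n$ and compute $\theta_J$ by \eqref{eq:est}. Let
\[
\cT=\{i\in\cI_J:|\ip{\theta_J-\bar\theta}{x_i}|\ge4\},\quad \omega_i=\sigma(\ip{\theta_J}{x_i})-\sigma(\ip{\bar\theta}{x_i}),\quad E=\sum_{i\in\cT}|\omega_i|.
\]
\item Perform the first update that applies.
\begin{itemize}
\item \emph{Correct:} if $E>A$, replace $\bar\theta$ by the projection of $\bar\theta+\frac1{2E}\sum_{i\in\cT}\omega_ix_i$ onto $\{\norm\theta\le S\}$.
\item \emph{Extend:} if more than $N/4$ runs were aborted, double $m$.
\item \emph{Advance:} otherwise set $\hat\theta=\theta_J$, halve $\eps$, and reset $m=m_0(\eps)$.
\end{itemize}
\end{enumerate}
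\textbf{Output:} the policy $\hat\pi=\pi_0$ of the last trial started.
\end{algorithm}

\subsection{Theoretical results}

\subsubsection{Regret analysis}

\begin{theorem}\label{thm:regret}
For every $T\in\mathbb N$ and $\delta\in(0,1)$, with probability at least $1-\delta$, \texttt{MRPO} satisfies
\[
R(T)\le C\ell^{11}\big(d+\sqrt{\kappa_\eta}\big)\sqrt T+C\ell^{22}\,\frac{\kappa}{\eta}\qquad\text{for all }\eta\in(0,1],
\]
makes at most $Cd\ell^4$ oracle calls, and uses at most $C\ell^2$ batches of labels.
\end{theorem}

By Proposition~\ref{prop:kappa}, the regret is $\Ot(d\sqrt T+\kappa)$ whenever the $1$-optimal policies in $\Pi$ have deterministic or unimodal returns. Without any such condition it is at most $\Ot((d+\sqrt\kappa)\sqrt T)$: take $\eta=1$ if $\kappa\le T$, and use \eqref{eq:trivial} otherwise. Up to logarithms, the bound is therefore never larger than $\sqrt{\kappa d^3T}$.

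\paragraph{Comparison with prior work} The following guarantees hold under the same assumptions. Logarithmic factors are omitted.
\begin{center}
\begin{tabular}{lccc}
\toprule
& Regret & Oracle calls & Batches\\
\midrule
\citet[Theorem 3.4]{sok2025} & $d^{3/2}\sqrt{\kappa T}$ & $T$ & $T$\\
\citet[Theorem 4.1]{sok2025} & $d^{3/2}\sqrt{\kappa T}$ & $T$ & $d$\\
Theorem~\ref{thm:regret} & $(d+\sqrt{\kappa_\eta})\sqrt T+\kappa/\eta$ & $d$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
A linear dueling bandit with a fixed arm set is the case of deterministic returns. There \citet[Corollary 6.2]{benyahmed2026} obtain $\Ot(d\sqrt T+\kappa d^3)$ by maximizing a bonus over pairs of arms, while we obtain $\Ot(d\sqrt T+\kappa)$ from linear optimization alone. Their framework also covers nonlinear rewards, and that of \citet{di2024} covers changing contexts; ours covers neither. For linear bandits with observed rewards, \citet{ito2019} showed that $\operatorname{poly}(d,\log T)$ oracle calls suffice for $\sqrt T$ regret. \citet{gopalan2026} reaches the optimal dependence on $d$, without logarithmic factors, with $T$ calls.

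\paragraph{Proof idea} The full proof is in Appendix~\ref{app:regret}. The abort rule keeps the average regret of a trial at $\cO(\eps)$. If few runs are aborted, the design has small Gaussian width, and the next estimate is twice as accurate. Designs based on Gaussian width go back to \citet{katz2020} and \citet{wagenmaker2021}. Freezing the center, and comparing the next estimation error with the exploration noise through a convex function, is the method of \citet{gopalan2026}.

The main step is to show that few runs are aborted once the trial is long enough. We group trajectories into $\cO(\log\kappa)$ levels by their returns. Comparisons within a level are informative, and a determinant argument as in \citet{abbasi2011} handles them at a cost that depends on $d$. It remains to compare the means of the levels. We connect them by paths whose lengths are controlled by $\kappa_\eta$, in analogy with the role of graph resistance in ranking \citep{hendrickx2019}. Finally, a misleading proxy triggers a perceptron step \citep{novikoff1962}, which can happen only $\cO(\log^2\kappa)$ times.

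\subsubsection{Suboptimality gap}

\begin{theorem}\label{thm:pac}
On the event of Theorem~\ref{thm:regret}, for all $\eta\in(0,1]$,
\[
\subopt(\hat\pi)\le C\ell^{11}\frac{d+\sqrt{\kappa_\eta}}{\sqrt T}+C\ell^{22}\frac{\kappa}{\eta T}.
\]
\end{theorem}

\paragraph{Comparison with prior work} An $\eps$-optimal policy is thus found in $\Ot((d^2+\kappa_\eta)/\eps^2+\kappa/(\eta\eps))$ rounds and $\Ot(d)$ oracle calls. Theorem~3.5 of \citet{sok2025} needs $\Ot(\kappa d^3/\eps^2)$ of each. Their method has the advantage of using a single batch of labels.

\paragraph{Proof idea} There are few trials, so one of them is long, and a long trial has a small target accuracy $\eps$. See Appendix~\ref{app:pac}.

\subsection{Practical limitations}

The powers of $\ell$ are large, and we have not optimized them or evaluated the algorithm experimentally. Our bounds are also uninformative for $T\le\kappa$, as is the bound $\sqrt{\kappa d^3T}$.

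\section{Lower bounds}

Call a learner \emph{oracle-based} if it executes only policies that the oracle has returned. \texttt{MRPO} is oracle-based. So are the algorithms of \citet{sok2025}, if their arbitrary initial policy is taken from the oracle.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $b_0:=2\gamma BLH_\gamma\ge4$.
\begin{enumerate}
\item[(a)] There is an MDP with deterministic transitions in which, for $T\ge d^2$, every learner has $\E R(T)\ge d\sqrt T/4$ for some $\theta^*$.
\item[(b)] Let $b\in[4,b_0]$ and $0<\Delta\le1/(2b)$. There are two parameters $\theta_\pm$ and an MDP whose only decision is between a safe action, with deterministic return, and a risky action, with the following properties. The risky action is better by $\Delta$ under $\theta_+$ and worse by $\Delta$ under $\theta_-$. Every policy has $\kappa(\pi)\le e^b$. Every learner with $\E_+R(T)\le\Delta T/4$ has
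\[
\E_-R(T)\ge\min\Big\{\frac{\Delta T}4,\ \frac{e^b}{536\,b\Delta}\Big\}.
\]
\item[(c)] There is an MDP with an exact oracle in which every oracle-based learner that makes at most $d/4$ calls has $\E R(T)\ge T/4$ for some $\theta^*$.
\end{enumerate}
Parts (a) and (b) hold even if the learner knows the transitions.
\end{theorem}

Part (a) is the known dueling bandit bound \citep{li2024}, included for completeness. Part (c) shows that our number of oracle calls is optimal up to logarithms.

Part (b) accounts for the other two terms of the regret. First, for $T\ge4be^b$ take $\Delta=\sqrt{e^b/(bT)}$. Then the worst-case regret over instances with $\kappa_\eta\le e^b$ is $\Omega(\sqrt{e^bT/b})$, which matches $\sqrt{\kappa_\eta T}$ up to a logarithm.

Second, let $BL\le1$ and $b=b_0=2BLH_\gamma-2BL$, so that $e^b\ge\kappa/(4e^2)$. Let $d=2$, let $\Pi$ consist of the deterministic policies, and take $\Delta=2\eta$ and $T=\lceil\kappa^{3/2}/\eta^2\rceil$, where $1/\kappa\le\eta\le1/(4b)$. For large $\kappa$, any learner with worst-case regret $\Ot(\sqrt{\kappa T})$ meets the hypothesis on $\E_+R(T)$. Its regret under $\theta_-$ is therefore $\Omega(\kappa/(\eta\log\kappa))$. Under $\theta_-$, however, $\kappa_\eta=4$ and $(d+\sqrt{\kappa_\eta})\sqrt T=\cO(\kappa^{3/4}/\eta)$. Hence the term $\kappa/\eta$ cannot be dropped.

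\paragraph{Proof idea} In (b), the value of the risky action depends on the size of a rare high return, which can be learned only from saturated comparisons. \citet{du2025} use saturation in a similar way for binary feedback on trajectory segments. In (c), labels reveal nothing outside the span of the features of the returned policies. See Appendix~\ref{app:lower}.

\section{Conclusion}

Learning from trajectory preferences reduces to $\Ot(d)$ reward-based RL problems. The leading term of the resulting regret is linear in $d$, and it depends on the sigmoid only through the return distributions of near-optimal policies. Two questions remain open. One is whether an oracle-based learner can avoid the additive $\kappa$ when \emph{every} policy in $\Pi$ has small saturation, a case that Theorem~\ref{thm:lower}(b) does not exclude. The other is whether plain maximum likelihood can replace the estimator \eqref{eq:est}.

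\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et al.(2011)]{abbasi2011} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Ben Yahmed et al.(2026)]{benyahmed2026} A. Ben Yahmed, M. Abeille, and C. Calauz\`enes. On the complexity of preference-based bandits. arXiv:2609.39351.
\bibitem[Bobkov and Houdr\'e(1997)]{bobkov1997} S. Bobkov and C. Houdr\'e. Isoperimetric constants for product probability measures. \emph{Annals of Probability}, 25, 1997.
\bibitem[Chen et al.(2025)]{chen2025} M. Chen, Y. Chen, W. Sun, and X. Zhang. Avoiding $\exp(R_{\max})$ scaling in RLHF through preference-based exploration. arXiv:2502.00666.
\bibitem[Christiano et al.(2017)]{christiano2017} P. Christiano, J. Leike, T. Brown, M. Martic, S. Legg, and D. Amodei. Deep reinforcement learning from human preferences. \emph{NeurIPS}, 2017.
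\bibitem[Di et al.(2024)]{di2024} Q. Di, J. He, and Q. Gu. Nearly optimal algorithms for contextual dueling bandits from adversarial feedback. arXiv:2404.10776.
\bibitem[Du et al.(2025)]{du2025} Y. Du, A. Winnicki, G. Dalal, S. Mannor, and R. Srikant. Reinforcement learning with segment feedback. arXiv:2502.01876.
\bibitem[Faury et al.(2020)]{faury2020} L. Faury, M. Abeille, C. Calauz\`enes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. \emph{ICML}, 2020.
\bibitem[Gopalan(2026)]{gopalan2026} A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
\bibitem[Hendrickx et al.(2019)]{hendrickx2019} J. Hendrickx, A. Olshevsky, and V. Saligrama. Graph resistance and learning from pairwise comparisons. \emph{ICML}, 2019.
\bibitem[Ito et al.(2019)]{ito2019} S. Ito, D. Hatano, H. Sumita, K. Takemura, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Oracle-efficient algorithms for online linear optimization with bandit feedback. \emph{NeurIPS}, 2019.
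\bibitem[Jun et al.(2021)]{jun2021} K.-S. Jun, L. Jain, B. Mason, and H. Nassif. Improved confidence bounds for the linear logistic model and applications to linear bandits. arXiv:2011.11222.
\bibitem[Katz-Samuels et al.(2020)]{katz2020} J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. \emph{NeurIPS}, 2020.
\bibitem[Kitamura et al.(2026)]{kitamura2026} T. Kitamura, S. Liu, and C. Szepesv\'ari. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616.
\bibitem[Lepski(1991)]{lepski1991} O. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications}, 35, 1991.
\bibitem[Li et al.(2024)]{li2024} X. Li, H. Zhao, and Q. Gu. Feel-good Thompson sampling for contextual dueling bandits. arXiv:2404.06013.
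\bibitem[Novikoff(1962)]{novikoff1962} A. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem[Saha et al.(2023)]{saha2023} A. Saha, A. Pacchiano, and J. Lee. Dueling RL: Reinforcement learning with trajectory preferences. \emph{AISTATS}, 2023.
\bibitem[Schlaginhaufen et al.(2025)]{sok2025} A. Schlaginhaufen, R. Ouhamma, and M. Kamgarpour. Efficient preference-based reinforcement learning: Randomized exploration meets experimental design. \emph{NeurIPS}, 2025. arXiv:2506.09508.
\bibitem[Tropp(2011)]{tropp2011} J. Tropp. Freedman's inequality for matrix martingales. \emph{Electronic Communications in Probability}, 16, 2011.
\bibitem[Wagenmaker et al.(2021)]{wagenmaker2021} A. Wagenmaker, J. Katz-Samuels, and K. Jamieson. Experimental design for regret minimization in linear bandits. \emph{AISTATS}, 2021.
\bibitem[Wang et al.(2023)]{wang2023} Y. Wang, Q. Liu, and C. Jin. Is RLHF more difficult than standard RL? arXiv:2306.14111.
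\bibitem[Wu and Sun(2024)]{wu2024} R. Wu and W. Sun. Making RL with preference-based feedback efficient via randomization. \emph{ICLR}, 2024.
\bibitem[Zhan et al.(2024)]{zhan2024} W. Zhan, M. Uehara, W. Sun, and J. D. Lee. Provable reward-agnostic preference-based reinforcement learning. \emph{ICLR}, 2024.
\bibitem[Zhang et al.(2026)]{zhang2026} C. Zhang, X. Li, Q. Di, W. Zhang, and Q. Gu. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

We first dispose of two cases. If $\kappa>T$, then $\log x\le\sqrt x$ gives
\begin{equation}\label{eq:trivial}
R(T)\le ST=T\big(\log T+\log(\kappa/T)\big)\le\ell\sqrt{\kappa T}\le\ell\kappa .
\end{equation}
We may thus assume $\kappa\le T$, so that $S\le\ell$. If the first trial has $(J+1)n>T$, it is the only trial, and $R(T)\le ST\le\sqrt{S^2(J+1)nT}\le Cd\ell^7\sqrt T$.

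In the remaining case, imagine that the last trial is run to its end, which can only increase the regret. A trial lasts between $(J+1)n$ and $(J+2)n$ rounds, and $n$ grows by a factor of at most $4$ between trials. Hence $Jn\le4T$ in every trial, and the total length is at most $7T$.

We say that an event holds \emph{with high probability} if its conditional probability, given the start of the trial, is at least $1-\delta/(100T)$. All union bounds below range over polynomially many events in $d$ and $T$, so they contribute at most $C\ell$ to the tail exponents. Until Step~6, the constants $C,c$ do not depend on $c_1,\dots,c_4$.

\medskip\noindent\textit{Step 1 (good events).} Fix a trial. Write $\Delta(\pi)=\subopt(\pi)$ and $a(\pi)=\phi(\pi)-\phi(\pi^*)$. Define a seminorm and its Gaussian width by
\[
\Gamma_\eps(\nu)=\sup_\pi\frac{|\ip{\nu}{a(\pi)}|}{\eps+\Delta(\pi)},\qquad W(M)=\E\,\Gamma_\eps(M^{-1/2}G),\quad G\sim\mathcal N(0,I).
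\]
We will show by induction that every trial starts with
\begin{equation}\label{eq:inv}
\Gamma_\eps(\hat\theta-\theta^*)\le\tfrac12 .
\end{equation}
This holds for the first trial, because $\Delta(\pi)\le S$.

The \emph{level} of a point $z$ with $\norm z\le\frac12$ is $k(z)=\lfloor\ip{\theta^*}{z}\rfloor$. We also use this word for the set of points with a given $k(z)$. A \emph{cell} is the set of points with given $k(z)$ and given $\lfloor\ip{\bar\theta}{z}\rfloor$. There are at most $S+2$ levels and $(S+2)^2$ cells. For a given $s$, let $n_k$ be the number of entries of $\cZ_s$ in level $k$. If $n_k>0$, we call the level \emph{occupied} and write $\bar z_k$ for the mean of these entries.

Define $M_{N+1}$ by the same formula as $M_s$, and let $M_s^*$ be $M_s$ with $\bar\theta$ replaced by $\theta^*$. Let $\mu_s$ be the sum, over the entries of $\cZ_s$, of the laws $P_\pi$ of the policies that produced them. Its total mass is $|\cZ_s|\in[2n,4n]$. Given the pool, the $x_i$ are independent copies of $x=z-z'$, where $z,z'$ are independent with law $\mu_{N+1}/|\cZ_{N+1}|$. Put
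\[
\Sigma=n\,\E\big[\ds(\ip{\theta^*}{x})xx^\top\big],\qquad
\mis_h(x)=\big|\sigma(\ip{\theta^*}{x})-\sigma(\ip{\bar\theta}{x})\big|\,\ind\{|\ip{\theta^*-\bar\theta}{x}|\ge h\}.
\]
Each of the following events holds with high probability.
\begin{enumerate}
\item[(G1)] All $2N+1$ oracle calls succeed.
\item[(G2)] For all $s\le N$ and all occupied levels $k,l$,
\[
\norm{g_s}\le\norm{g_s}_{M_s}\le C\alpha\sqrt{d\ell},\qquad |\ip{g_s}{\bar z_k-\bar z_l}|\le C\alpha\sqrt\ell\,\norm{\bar z_k-\bar z_l}_{M_s^{-1}}.
\]
These are Gaussian tail bounds, since $\cZ_s$ is determined before $g_s$ is drawn.
\item[(G3)] At least $N/3$ runs have $\Gamma_\eps(g_s)\ge\alpha W(M_s)/3$. This follows from Lemma~\ref{lem:gauss}(d) and Azuma's inequality.
\item[(G4)] After any number $h\le m$ of rounds of any run $s$, the running sum differs from $h\ip{g_s}{\phi(\pi_s^+)-\phi(\pi_s^-)}$ by at most $C\norm{g_s}\sqrt{m\ell}$. This is Hoeffding's inequality.
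\item[(G5)] For every $s\le N+1$, every level or cell $X$, and all $\nu\in\R^d$ and $h\in\R$,
\begin{gather*}
|\cZ_s\cap X|\le2\mu_s(X)+C\ell,\qquad \mu_s(X)\le2|\cZ_s\cap X|+C\ell,\\
\sum_{z\in\cZ_s\cap X}(\ip{\nu}{z}-h)^2\le2\int_X(\ip{\nu}{z}-h)^2\,d\mu_s(z)+C\ell(\norm\nu^2+h^2).
\end{gather*}
Apply Lemma~\ref{lem:matrix} to the matrices $\frac12\ind\{z\in X\}(z,1)(z,1)^\top$ along the sequence of pool entries. The lemma is uniform in time, so it allows random run lengths.
\item[(G6)] The conclusion of Proposition~\ref{prop:est} holds for the batch and the seminorm $\Gamma_\eps$.
\item[(G7)] We have $n\,\E\,\mis_7(x)\le2\sum_{i\in\cI_J}\mis_7(x_i)+C\ell$. Moreover, the regret of the $Jn$ labeled rounds is at most twice its mean given the pool, plus $CS\ell$. Both are scalar cases of Lemma~\ref{lem:matrix}.
\end{enumerate}
At most $T$ trials are started. With probability at least $1-\delta$, these events therefore hold in all of them. The rest of the proof is deterministic.

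\medskip\noindent\textit{Step 2 (regret of a trial).} Assume \eqref{eq:inv}. Then, for every $\pi$,
\[
-\tfrac32\Delta(\pi)-\tfrac\eps2\le\ip{\hat\theta}{a(\pi)}\le-\tfrac12\Delta(\pi)+\tfrac\eps2 .
\]
Let $U(g)=\sup_\pi[\ip{g}{a(\pi)}-\frac32\Delta(\pi)]\ge0$. Any policy $\pi$ that is $\eps$-optimal for $\hat\theta+g$ consequently satisfies
\[
\tfrac12\Delta(\pi)+U(g)\le\ip{g}{a(\pi)}+2\eps .
\]
Taking $g=0$ gives $\Delta(\pi_0)\le4\eps$. Adding the inequalities for $g=\pm g_s$ cancels $\phi(\pi^*)$ and gives
\begin{equation}\label{eq:mirror}
\tfrac12\big(\Delta(\pi_s^+)+\Delta(\pi_s^-)\big)+U(g_s)+U(-g_s)\le\ip{g_s}{\phi(\pi_s^+)-\phi(\pi_s^-)}+4\eps .
\end{equation}
Since $m\ge m_0(\eps)$, event (G2) shows that both $\norm{g_s}$ and the deviation in (G4) are at most $m\eps$. The running sum never exceeds $m\eps+\norm{g_s}\le2m\eps$. By \eqref{eq:mirror}, every run therefore has regret at most $7m\eps$, whether or not it is aborted. It follows that
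\begin{equation}\label{eq:pool}
\sum_{z\in\cZ_{N+1}}\Delta(\text{policy that produced }z)\le8n\eps+14n\eps=22n\eps .
\end{equation}
Each labeled round thus has mean regret at most $11\eps$. Since $S\ell\le n\eps$, event (G7) gives
\begin{equation}\label{eq:trial}
\text{regret of the trial}\le CJn\eps .
\end{equation}

\medskip\noindent\textit{Step 3 (correcting the proxy).} For $i\in\cI_J$, let $u_i,\bar u_i,\hat u_i,u_i^\circ$ be the inner products of $x_i$ with $\theta^*,\bar\theta,\theta_J,\theta^*+\xi$, respectively, where $\xi$ comes from Proposition~\ref{prop:est}. Let $D_i=(\sigma(\hat u_i)-\sigma(u_i^\circ))(\hat u_i-u_i^\circ)$. By (G6), $|u_i^\circ-u_i|\le\frac18$ and $\sum_iD_i\le14\lambda S^2$.

\begin{lemma}\label{lem:correct}
If $E>A$, the correction decreases $\norm{\bar\theta-\theta^*}^2$ by at least $\frac14$.
\end{lemma}
\begin{proof}
We claim that $\omega_i(u_i-\bar u_i)\ge|\omega_i|-9D_i$ for $i\in\cT$. By symmetry, assume $\hat u_i\ge\bar u_i+4$. If $u_i^\circ\ge\bar u_i+2$, then $u_i-\bar u_i\ge1$ and the claim holds. Otherwise, by \eqref{eq:sc},
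\[
\sigma(\hat u_i)-\sigma(u_i^\circ)\ge\sigma(\hat u_i)-\sigma(\bar u_i+2)\ge\omega_i/(1+e^2)\ge\omega_i/9 .
\]
Hence $\hat u_i-u_i^\circ\le9D_i/\omega_i$ and $u_i-\bar u_i\ge4-\frac18-9D_i/\omega_i$, which proves the claim.

The vector $\nu=E^{-1}\sum_{i\in\cT}\omega_ix_i$ thus satisfies $\norm\nu\le1$ and $\ip{\nu}{\theta^*-\bar\theta}\ge1-126\lambda S^2/A\ge\frac12$. So $\norm{\bar\theta+\nu/2-\theta^*}^2\le\norm{\bar\theta-\theta^*}^2-\frac14$. The projection does not increase the distance to $\theta^*$.
\end{proof}

\begin{lemma}\label{lem:equiv}
If $E\le A$, then $cM_s^*\preceq M_s\preceq CM_s^*$ for all $s\le N+1$, and $M_{N+1}\preceq C(\Sigma+\lambda S^2I)$.
\end{lemma}
\begin{proof}
We first show that $\mis_7(x_i)\le C(|\omega_i|\ind\{i\in\cT\}+D_i)$. By symmetry, assume $u_i\ge\bar u_i+7$, so that $u_i^\circ\ge\bar u_i+6$. There are three cases.
\begin{itemize}
\item If $\hat u_i<\bar u_i+4$, then $D_i\ge\sigma(u_i^\circ)-\sigma(\bar u_i+4)$.
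\item If $\hat u_i>u_i^\circ-1$, then $i\in\cT$ and $\omega_i\ge\sigma(u_i^\circ-1)-\sigma(\bar u_i)$.
\item Otherwise, $i\in\cT$ and $\omega_i+D_i\ge\sigma(u_i^\circ)-\sigma(\bar u_i)$.
\end{itemize}
By \eqref{eq:enlarge}, each right-hand side is at least $c(\sigma(u_i)-\sigma(\bar u_i))$. Summing over $i$ and using (G7) gives $n\,\E\,\mis_7(x)\le CA$.

For cells $X,X'$, let $f_{XX'}\in[0,1]$ be the infimum of $\mis_7(z-z')$ over $X\times X'$. On this product set, each of $\ip{\theta^*}{z-z'}$ and $\ip{\bar\theta}{z-z'}$ varies by at most $2$. By \eqref{eq:enlarge}, we get $\mis_{11}(z-z')\le Cf_{XX'}$ there. Applying the first inequality of (G5) to $X$ and then to $X'$ yields
\begin{equation}\label{eq:mis}
\frac1n\sum_{z,z'\in\cZ_{N+1}}\mis_{11}(z-z')\le Cn\,\E\,\mis_7(x)+CS^2\ell\le CA .
\end{equation}
By \eqref{eq:sc} and \eqref{eq:secant}, we have $\ds(\ip{\theta^*}{x})\le e^{11}\ds(\ip{\bar\theta}{x})+2\mis_{11}(x)$ for all $x$, and likewise with $\theta^*$ and $\bar\theta$ exchanged. Both $M_s$ and $M_s^*$ dominate $AI$, so \eqref{eq:mis} proves the first assertion.

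For the second, fix $\nu$ and let $q(z,z')=\ds(\ip{\theta^*}{z-z'})\ip{\nu}{z-z'}^2$. For fixed $z'$, the first factor varies by a factor of at most $e$ within a level. So (G5), summed over levels, gives
\[
\sum_{z\in\cZ_{N+1}}q(z,z')\le2e\int q(z,z')\,d\mu_{N+1}(z)+CS\ell\norm\nu^2\qquad\text{whenever }\norm{z'}\le\tfrac12 .
\]
Using this in each argument of $q$, we obtain $M_{N+1}^*\preceq C\Sigma+(A+CS\ell)I$.
\end{proof}

\noindent\textit{Step 4 (advancing preserves the invariant).} Suppose that the trial advances. At most $N/4$ runs were aborted, so one of the runs in (G3), say $s$, was not. For this run, (G4) gives $\ip{g_s}{\phi(\pi_s^+)-\phi(\pi_s^-)}\le2\eps$. Then \eqref{eq:mirror} gives $U(\pm g_s)\le6\eps$. This means that $|\ip{g_s}{a(\pi)}|\le\frac32\Delta(\pi)+6\eps$ for all $\pi$, so $\Gamma_\eps(g_s)\le6$. Consequently $W(M_{N+1})\le W(M_s)\le18/\alpha$. By (G6), Lemma~\ref{lem:equiv} and Lemma~\ref{lem:gauss}(b),
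\[
\Gamma_\eps(\theta_J-\theta^*)\le C\sqrt\lambda\,\ell^2\,W(\Sigma+\lambda S^2I)\le C\sqrt\lambda\,\ell^2/\alpha\le\tfrac14
\]
when $c_3$ is large enough. Since $\Gamma_{\eps/2}\le2\Gamma_\eps$, the next trial satisfies \eqref{eq:inv}. The other two updates change neither $\hat\theta$ nor $\eps$, so the induction is complete.

\medskip\noindent\textit{Step 5 (long trials are not extended).} Fix $\eta\in(0,1]$ and put $K=\kappa_\eta+\kappa\eps/\eta$. The next lemma is where local saturation enters.

\begin{lemma}\label{lem:path}
For every $s$ there is an occupied level $k_0$ such that every occupied level $k$ satisfies
\[
n_k\,\norm{\bar z_k-\bar z_{k_0}}_{(M_s^*)^{-1}}\le C\ell^3\sqrt{nK}.
\]
\end{lemma}
\begin{proof}
Let $v_0=\lfloor V^{\pi_0}\rfloor$ and $\Phi(v)=\int e^{-|\ip{\theta^*}{z}-v|}\,d\mu_s(z)$. Fix an occupied level $k$ and an integer $v$ between $v_0$ and $k$, endpoints included. We first show that
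\begin{equation}\label{eq:cheeger}
\mu_s(\text{level }k)\le CS\sqrt K\,\Phi(v).
\end{equation}
Let $\varsigma=1$ if $k\ge v_0$, and $\varsigma=-1$ otherwise. A return $r$ in level $k$ has $\varsigma(r-v)\ge-1$. All returns lie in an interval of length $S$. So under any policy $\pi$, Markov's inequality gives $\varsigma(r-V^\pi)\le1$ with probability at least $1/(S+1)$. Therefore
\begin{equation}\label{eq:behind}
|V^\pi-V^{\pi_0}|\le1\quad\Longrightarrow\quad P_\pi\big(\varsigma(r-v)\le3\big)\ge1/(S+1).
\end{equation}

Call a pool entry \emph{good} if its policy $\pi$ has $\Delta(\pi)\le\eta$ and $|V^\pi-V^{\pi_0}|\le1$. For such a policy, the numbers $F_\pi(v)$ and $1-F_\pi(v)$ are, in some order,
\[
\E\,\sigma(\varsigma(r-v))\ge\sigma(-1)P_\pi(\text{level }k)\qquad\text{and}\qquad\E\,\sigma(-\varsigma(r-v))\ge\frac{\sigma(-3)}{S+1}.
\]
By the definition of $\kappa_\eta$, it follows that $P_\pi(\text{level }k)\le CS\sqrt{\kappa_\eta}\,F_\pi'(v)$. Since $F_\pi'(v)\le\E e^{-|r-v|}$, the good entries contribute at most $CS\sqrt{\kappa_\eta}\,\Phi(v)$ to $\mu_s(\text{level }k)$.

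Let $q$ be the contribution of the other entries. If $\Delta(\pi_0)\le1$, all of them have $\Delta(\pi)>\eta$, and \eqref{eq:pool} gives $q\le22n\eps/\eta$. If $\Delta(\pi_0)>1$, then $\eps>\frac14$, and the same bound follows from $q\le4n$. Next, any return with $\varsigma(r-v)\le3$ satisfies $|r-v|+|k-v|\le S+4$. Indeed, either $|r-v|\le3$ and $|k-v|\le S+1$, or $v$ lies between $r$ and $k$. Applying \eqref{eq:behind} to the $2n$ entries produced by $\pi_0$ gives the first of the bounds
\[
\Phi(v)\ge\frac{2n}{S+1}e^{|k-v|-S-4},\qquad \Phi(v)\ge q\,e^{-|k-v|-1},
\]
and the second is immediate. Their product gives $\Phi(v)^2\ge cqn/(S\kappa)$. Hence $q\le C\sqrt{qS\kappa/n}\,\Phi(v)\le C\sqrt{S\kappa\eps/\eta}\,\Phi(v)$, and \eqref{eq:cheeger} follows.

Now let $f(v)=\max_ln_le^{-|l-v|}$, let $l(v)$ be a maximizer, and set $k_0=l(v_0)$. By (G5),
\[
\Phi(v)\le e\sum_le^{-|l-v|}(2n_l+C\ell)\le C\ell(f(v)+1).
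\]
Together with \eqref{eq:cheeger} and (G5), this gives
\begin{equation}\label{eq:nk}
n_k\le C\ell^2\sqrt K\,(f(v)+1)\qquad\text{for all integers $v$ between $v_0$ and $k$.}
\end{equation}
If $f(v)\le1$ for one such $v$, the lemma follows from $M_s^*\succeq I$. Assume that $f(v)>1$ for all of them.

For occupied levels $l,l'$, the bound $\ds(u)\ge e^{-|u|}/4$ and Jensen's inequality give
\[
M_s^*\succeq c\,\frac{n_ln_{l'}}n\,e^{-|l-l'|}(\bar z_l-\bar z_{l'})(\bar z_l-\bar z_{l'})^\top,
\quad\text{so}\quad
\norm{\bar z_l-\bar z_{l'}}^2_{(M_s^*)^{-1}}\le\frac{Cn}{n_ln_{l'}e^{-|l-l'|}}.
\]
Go from level $k$ to level $l(k)$, and then through the levels $l(v)$ as $v$ moves from $k$ to $v_0$. For the first edge, the last denominator equals $n_kf(k)\ge n_k^2$. For the edge belonging to consecutive integers $v,v'$, it is at least $f(v)f(v')/e$, which is at least $cn_k^2/(\ell^4K)$ by \eqref{eq:nk}. There are at most $S+2$ edges, so the triangle inequality proves the lemma.
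\end{proof}

\begin{lemma}\label{lem:extend}
If the trial is extended, then $n\eps^2\le C\alpha^2\ell^{11}K$.
\end{lemma}
\begin{proof}
An extended trial has $E\le A$, so Lemma~\ref{lem:equiv} applies. Over the $N$ runs, $\log\det M_s^*$ increases by at most $Cd\ell$, and $\sum_k\log(1+n_k)$ increases by at most $\Psi:=(S+2)\log(1+4n)\le C\ell^2$. Both are nondecreasing. Call a run \emph{calm} if it increases the first by at most $1$ and the second by at most $8\Psi/N$. For large $c_1$, at most $N/4$ runs are not calm, and $8\Psi/N\le\frac12$. Some calm run $s$ was therefore aborted.

Let $\cZ'$ be the multiset of features observed in this run, and let $m_k$ of them lie in level $k$. The quantities $n_k,\bar z_k$ refer to $\cZ_s$. Since $\frac12<\log2$, the run visits only occupied levels, and
\begin{equation}\label{eq:calm1}
\sum_k\frac{m_k}{n_k}\le4\sum_k\log\Big(1+\frac{m_k}{1+n_k}\Big)\le\frac{C\ell^2}N .
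\end{equation}
Keeping only the pairs formed by a new entry and an old entry of the same level,
\[
M_{s+1}^*-M_s^*\succeq\ds(1)\sum_{z\in\cZ'}\frac{n_{k(z)}}n(z-\bar z_{k(z)})(z-\bar z_{k(z)})^\top .
\]
Since $1+\tr Y\le\det(I+Y)$ for $Y\succeq0$, calmness implies
\begin{equation}\label{eq:calm2}
\sum_{z\in\cZ'}\frac{n_{k(z)}}n\norm{z-\bar z_{k(z)}}^2_{(M_s^*)^{-1}}\le C .
\end{equation}
Because the run was aborted,
\[
m\eps<\sum_{z\in\cZ'}|\ip{g_s}{z-\bar z_{k(z)}}|+\sum_km_k|\ip{g_s}{\bar z_k-\bar z_{k_0}}| .
\]
By Lemma~\ref{lem:equiv}, the bounds in (G2) also hold with $M_s^*$ in place of $M_s$. By the Cauchy--Schwarz inequality, \eqref{eq:calm1} and \eqref{eq:calm2}, the first sum is at most
\[
C\alpha\sqrt{d\ell}\,\Big(n\sum_k\frac{m_k}{n_k}\Big)^{1/2}\le C\alpha\ell^{3/2}\sqrt{dm}\le\frac{m\eps}2
\]
for large $c_4$. By Lemma~\ref{lem:path} and \eqref{eq:calm1}, the second sum is at most $C\alpha\ell^{11/2}\sqrt{nK}/N$. Hence $n\eps\le C\alpha\ell^{11/2}\sqrt{nK}$.
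\end{proof}

\noindent\textit{Step 6 (summing over trials).} From now on, $C$ absorbs $c_1,\dots,c_4$. By Lemma~\ref{lem:correct}, at most $4S^2$ trials end with a correction. Since $n\le4T$, there are at most $C\ell$ advances, and at most $C\ell$ extensions for each value of $\eps$. So there are at most $C\ell^2$ trials. Each uses one batch and $2N+1$ oracle calls, which proves the last two claims of the theorem.

In every trial, either $m=m_0(\eps)$, or $m$ was last changed by an extension at the same $\eps$. By Lemma~\ref{lem:extend}, in both cases $n\eps^2\le C\ell^{19}(d^2+\kappa_\eta+\kappa\eps/\eta)$. Solving for $n\eps$ gives
\begin{equation}\label{eq:neps}
n\eps\le C\ell^{19/2}(d+\sqrt{\kappa_\eta})\sqrt n+C\ell^{19}\kappa/\eta .
\end{equation}
The sum of $Jn$ over the trials is at most $7T$, and $J\le C\ell$. By the Cauchy--Schwarz inequality, the sum of $J\sqrt n$ is therefore at most $C\ell^{3/2}\sqrt T$. Inserting \eqref{eq:neps} into \eqref{eq:trial} and summing proves the regret bound. The good events do not depend on $\eta$, so the bound holds for all $\eta$ at once. \qed

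\section{Proof of Theorem~\ref{thm:pac}}\label{app:pac}

In the two cases treated at the start of Appendix~\ref{app:regret}, we bounded $ST$, and the claim follows from $\subopt(\hat\pi)\le S$. Otherwise, at most $C\ell^2$ trials cover all $T$ rounds, so one of them has $n\ge T/(C\ell^3)$. By \eqref{eq:neps}, its accuracy satisfies
\[
\eps\le C\ell^{11}\frac{d+\sqrt{\kappa_\eta}}{\sqrt T}+C\ell^{22}\frac\kappa{\eta T}.
\]
The value of $\eps$ never increases, and Step~2 gives $\subopt(\pi_0)\le4\eps$ in the last trial. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the original scaling. In all three MDPs, the states are points $\zeta\in\R^d$ with $\norm\zeta\le\frac12$, and $\phi(\zeta,a)=2L\zeta$. The initial state is $0$, and the first action leads to a nonzero absorbing state $\zeta$. The return is then $\ip{\vartheta}{\zeta}$, where $\vartheta=2\gamma LH_\gamma\theta^*$ may be any vector of norm at most $b_0$. Only the labels carry information about $\vartheta$. We use the standard bound
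\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\mathrm{Ber}(\sigma(u))\,\|\,\mathrm{Ber}(\sigma(u'))\big)\le\tfrac12(u-u')^2\max_{v\text{ between }u,u'}\ds(v),
\end{equation}
which is Taylor's theorem for $\log(1+e^u)$.

\medskip\noindent\textit{Part (a).} Action $a\in\{\pm1\}^d$ leads to $a/(2\sqrt d)$. Let $\vartheta=\sqrt{d/T}\,\varsigma$ with $\varsigma$ uniform on $\{\pm1\}^d$, so that $\norm\vartheta\le1$. Each coordinate with $a_j\ne\varsigma_j$ costs $1/\sqrt T$. Flipping $\varsigma_j$ changes any difference of returns by at most $2/\sqrt T$. By \eqref{eq:kl} and the chain rule, the two laws of the interaction have divergence at most $\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. On average over $\varsigma$, each executed action is thus wrong in coordinate $j$ with probability at least $\frac14$. Summing over coordinates and rounds gives $d\sqrt T/4$.

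\medskip\noindent\textit{Part (b).} Let $h=\frac12\sqrt{1-1/b}$, $q=1/(2(b-2))$ and $\iota=\Delta/q\le1$. In the first two coordinates, set
\[
\zeta_{\rm hi}=(h,0),\quad\zeta_{\rm lo}=(-h,0),\quad\zeta_{\rm safe}=\Big(-h,\frac1{2\sqrt b}\Big),\quad\vartheta_\pm=\Big(\frac{b-2\pm\iota}{2h},\sqrt b\Big).
\]
The states have norm at most $\frac12$, and $\norm{\vartheta_\pm}^2\le b(b-1)+b=b^2$. Measured from the return of $\zeta_{\rm lo}$, the return of $\zeta_{\rm safe}$ is $\frac12$ and that of $\zeta_{\rm hi}$ is $b-2\pm\iota$. By Proposition~\ref{prop:kappa}(a), every policy has $\kappa(\pi)\le1/\ds(b-1)\le e^b$.

The safe action leads to $\zeta_{\rm safe}$. The risky action leads to $\zeta_{\rm hi}$ with probability $q$ and to $\zeta_{\rm lo}$ otherwise, so its advantage is $\pm q\iota=\pm\Delta$. Let $f$ be the fraction of the $2T$ rollouts that take the risky action. Then $\E_+R(T)=\Delta T\,\E_+[1-f]$ and $\E_-R(T)=\Delta T\,\E_-f$.

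Suppose that both regrets are at most $\Delta T/4$. Then $\E_+f-\E_-f\ge\frac12$, so Pinsker's inequality gives $\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\ge\frac12$. The law of a label depends on the sign only if exactly one rollout reaches $\zeta_{\rm hi}$. In that case the returns differ by at least $b-\frac72$, and by \eqref{eq:kl} the label contributes at most $2\iota^2e^{7/2-b}\le67\iota^2e^{-b}$. The expected number of such rounds under $\theta_-$ is at most $2Tq\,\E_-f$. Therefore
\[
\tfrac12\le134\,Tq\iota^2e^{-b}\,\E_-f=134\,\Delta e^{-b}\,\E_-R(T)/q .
\]
The claim follows from $q\ge1/(2b)$.

\medskip\noindent\textit{Part (c).} The actions are the unit vectors, and action $a$ leads to $a/2$. The oracle returns $\theta/\norm\theta$, or a fixed action if $\theta=0$. Let $\vartheta$ be uniform on the unit sphere, and let $k=\lfloor d/4\rfloor$. Orthonormalize the returned actions as they appear, and at the end complete them to $k$ vectors $e_1,\dots,e_k$. Reveal $\ip{\vartheta}{e_j}$ as soon as $e_j$ is defined. The labels then carry no further information.

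Given what has been revealed before $e_j$, the component of $\vartheta$ orthogonal to $e_1,\dots,e_{j-1}$ is rotationally symmetric. By induction, $(\ip{\vartheta}{e_j})_{j\le k}$ is distributed as the first $k$ coordinates of $\vartheta$. The projection $P$ onto the span of the $e_j$ thus satisfies $\E\norm{P\vartheta}\le\sqrt{k/d}\le\frac12$. Every executed policy has suboptimality at least $(1-\norm{P\vartheta})/2$, so the average regret is at least $T/4$. \qed

\section{Technical results}

\subsection{The sigmoid and its straightened version}

Let $D(u,v)=(\sigma(u)-\sigma(v))(u-v)$. The inequality $|\ddot\sigma|\le\ds$ has the following consequences, which are standard in logistic bandits \citep{faury2020}:
\begin{gather}
\ds(v)\le e^{|u-v|}\ds(u),\label{eq:sc}\\
|\sigma(u)-\sigma(v)|\ge\ds(u)(1-e^{-|u-v|})\ge\ds(u)\frac{|u-v|}{1+|u-v|},\label{eq:secant}\\
\sigma(v+4)-\sigma(u-4)\le C(\sigma(v)-\sigma(u))\quad\text{if }v\ge u+1.\label{eq:enlarge}
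\end{gather}
The second follows by integrating the first. The third follows by applying the first two at both endpoints.

\begin{lemma}\label{lem:link}
Let $\rho\le\frac14$. The function $\sigma_{p,\rho}$ is Lipschitz, and $\sigma_{p,\rho}'\ge\ds/2$ almost everywhere. For $u\in\R$, let $\tilde w=\ds(p)$ if $|p-u|\le\rho/2$, and $\tilde w=\ds(u)$ otherwise. Then $\tilde w\ge\ds(u)/2$, and for all $|h|\le\rho/2$,
\[
|\sigma_{p,\rho}(u+h)-\sigma(u)-\tilde wh|\le6\,\ds(u)\min\{|p-u|,\rho\}^2 .
\]
\end{lemma}
\begin{proof}
The correction term vanishes at $v$ unless $|v-p|\le2\rho$. In that range, its derivative is at most $(e^\rho-1)\ds(p)\le(e^\rho-1)e^{2\rho}\ds(v)\le\ds(v)/2$ in absolute value. The bound on $\tilde w$ follows from \eqref{eq:sc}.

For the last claim, note that $|Q_p(h)|\le\frac12e^{|h|}\ds(p)h^2$. If $|p-u|\le\rho/2$, then $u+h$ lies on the tangent part. The left-hand side then equals $|Q_p(u-p)|\le\ds(u)(p-u)^2$. Otherwise, it is at most $|Q_u(h)|+|Q_p(\chi_\rho(u+h-p))|$, and the second term vanishes unless $|p-u|\le5\rho/2$. The sum is thus at most $(\frac18e^{\rho/2}+\frac12e^{7\rho/2})\ds(u)\rho^2\le6\ds(u)(\rho/2)^2$.
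\end{proof}

\subsection{Concentration}

\begin{lemma}\label{lem:matrix}
Let $Y_1,Y_2,\dots$ be adapted $k\times k$ matrices with $0\preceq Y_i\preceq I$ and conditional means $\bar Y_i$. With probability at least $1-2ke^{-h}$, for all $t$,
\[
\sum_{i\le t}Y_i\preceq2\sum_{i\le t}\bar Y_i+hI,\qquad\sum_{i\le t}\bar Y_i\preceq2\sum_{i\le t}Y_i+2hI .
\]
\end{lemma}
\begin{proof}
We follow \citet{tropp2011}, using Lieb's theorem in the form $\E\tr e^{X+Y}\le\tr e^{X+\log\E e^Y}$ for fixed symmetric $X$ and random symmetric $Y$. Conditionally on the past, $\log\E e^{\pm Y_i}\preceq(e^{\pm1}-1)\bar Y_i$. So for each sign, $\tr\exp\big(\pm\sum_{i\le t}Y_i-(e^{\pm1}-1)\sum_{i\le t}\bar Y_i\big)$ is a supermartingale starting at $k$. Apply Ville's inequality, and use $e-1\le2$ and $1-e^{-1}\ge\frac12$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\Gamma$ be a seminorm on $\R^d$, let $G\sim\mathcal N(0,I)$, and put $W(M)=\E\,\Gamma(M^{-1/2}G)$ for $M\succ0$.
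\begin{enumerate}
\item[(a)] $\Gamma(\nu)\le\sqrt{\pi/2}\,\norm\nu_MW(M)$ for all $\nu$.
\item[(b)] If $M\preceq hM'$, then $W(M')\le\sqrt h\,W(M)$.
\item[(c)] If $Z$ is a centered Gaussian with covariance at most $M^{-1}$, then $(\E\,\Gamma(Z)^q)^{1/q}\le C\sqrt q\,W(M)$ for $q\ge1$.
\item[(d)] $\Pr[\Gamma(M^{-1/2}G)\ge W(M)/3]\ge\frac12$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta=\max\{\Gamma(\nu):\norm\nu_M\le1\}$. There is a linear functional $f$ with $|f|\le\Gamma$ and $f(M^{-1/2}G)\sim\mathcal N(0,\beta^2)$. Hence $W(M)\ge\beta\sqrt{2/\pi}$, which is (a), and the median of $\Gamma(M^{-1/2}G)$ is at least $2\beta/3$. By Jensen's inequality, the mean of a convex function of a centered Gaussian increases with the covariance. This gives (b), and reduces (c) to $Z=M^{-1/2}G$. Since $\Gamma(M^{-1/2}G)$ is a $\beta$-Lipschitz function of $G$, Gaussian concentration gives (c). Its variance is at most $\beta^2$, so its mean exceeds its median by at most $\beta$. This gives (d).
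\end{proof}

\subsection{Accuracy of the estimator}

We use the parameters \eqref{eq:params} and the conventions of Appendix~\ref{app:regret}. In particular, $1\le S\le\ell$ and $Jn\le4T$.

\begin{proposition}\label{prop:est}
Let $(x_i,y_i)$ be independent and identically distributed, with $\norm{x_i}\le1$ and $y_i\mid x_i\sim\mathrm{Ber}(\sigma(\ip{\theta^*}{x_i}))$, in $J$ blocks of size $n$. Let $\Sigma=n\,\E[\ds(\ip{\theta^*}{x_1})x_1x_1^\top]$, and fix a seminorm $\Gamma$ with width $W$. With high probability, there is a vector $\xi$ such that
\[
\max_{i\in\cI_J}|\ip{\xi}{x_i}|\le\tfrac18,\qquad\sum_{i\in\cI_J}D\big(\ip{\theta^*+\xi}{x_i},\ip{\theta_J}{x_i}\big)\le14\lambda S^2,
\]
and moreover $\Gamma(\theta_J-\theta^*)\le C\sqrt\lambda\,\ell^2\,W(\Sigma+\lambda S^2I)$.
\end{proposition}

\begin{proof}
Let $u_i=\ip{\theta^*}{x_i}$, $w_i=\ds(u_i)$ and $\Sigma_j=\sum_{i\in\cI_j}w_ix_ix_i^\top$. By Lemma~\ref{lem:matrix}, with high probability,
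\begin{equation}\label{eq:blocks}
\Sigma\preceq2\Sigma_j+\lambda I\quad\text{and}\quad\Sigma_j\preceq4\Sigma_l+\lambda I\qquad\text{for all }j,l.
\end{equation}
From now on, we condition on all the $x_i$.

\medskip\noindent\textit{Step 1 (the linear part of the error).} For $i\in\cI_j$, let $\tilde w_i$ be the weight of Lemma~\ref{lem:link} for $(p,\rho,u)=(p_{j-1}(x_i),\rho_j,u_i)$. It does not depend on the labels of block $j$. Define
\[
\tilde\Sigma_j=\lambda_jI+\sum_{i\in\cI_j}\tilde w_ix_ix_i^\top,\qquad\xi_j=\tilde\Sigma_j^{-1}\sum_{i\in\cI_j}(y_i-\sigma(u_i))x_i,\qquad b_j=\theta_j-\theta^*-\xi_j .
\]
Condition on the earlier blocks and fix $\norm x\le1$. Then $\ip{\xi_j}{x}$ is a sum of independent centered terms, each bounded by $1/\lambda_j$. Since $\Sigma_j\preceq2\tilde\Sigma_j$, its variance is at most $2/\lambda_j$. For large $c_1$, Bernstein's inequality shows that with high probability
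\begin{equation}\label{eq:noise}
|\ip{\xi_j}{x_i}|\le\rho_j/2\qquad\text{for every $j$ and every $i$ in any block.}
\end{equation}

\noindent\textit{Step 2 (a good prediction gives a small remainder).} Define
\[
\cE_j=\sum_{i\in\cI_j}w_i\min\{|p_{j-1}(x_i)-u_i|,\rho_j\}^4,\qquad\mathcal D_j=\sum_{i\in\cI_j}D\big(\ip{\theta^*+\xi_j}{x_i},\ip{\theta_j}{x_i}\big).
\]
We claim that
\begin{equation}\label{eq:imp}
\cE_j\le\frac{\lambda S}{144}\quad\Longrightarrow\quad\norm{b_j}\le2S,\quad\mathcal D_j\le14\lambda_jS^2,\quad\norm{b_j}_{\Sigma_j}^2\le84\lambda_jS^3 .
\end{equation}
By Lemma~\ref{lem:link} and \eqref{eq:noise}, the left-hand side of \eqref{eq:est} at $\theta^*+\xi_j$ equals $\lambda_j\theta^*+\sum_{i\in\cI_j}r_ix_i$, where $\sum_ir_i^2/w_i\le36\cE_j$. At $\theta_j$ it vanishes. Take the inner product of the difference with $b_j$, and use $\sigma_{p,\rho}'\ge\ds/2$. This gives
\[
\lambda_j\norm{b_j}^2+\tfrac12\mathcal D_j\le\lambda_jS\norm{b_j}+6\sqrt{\cE_j}\,\norm{b_j}_{\Sigma_j}.
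\]
By \eqref{eq:sc} and \eqref{eq:secant}, we have $\norm{b_j}_{\Sigma_j}^2\le2(1+\norm{b_j})\mathcal D_j$. The last term above is thus at most $\frac14\mathcal D_j+72(1+\norm{b_j})\cE_j$. Under the hypothesis of \eqref{eq:imp}, we obtain
\[
\lambda_j\norm{b_j}^2+\tfrac14\mathcal D_j\le\lambda_jS\big(\tfrac32\norm{b_j}+\tfrac12\big).
\]
Since $S\ge1$, the three conclusions follow in turn.

\medskip\noindent\textit{Step 3 (small remainders give a good prediction).} We prove the hypothesis of \eqref{eq:imp} by induction on $j$. Fix $i\in\cI_j$. Let $l$ be the largest index below $j$ with $|\ip{b_l}{x_i}|>\rho_l/2$, or $l=0$ if there is none. By \eqref{eq:noise}, the intervals that define $p_{l+1}(x_i),\dots,p_{j-1}(x_i)$ all contain $u_i$. If $l<j-1$, then $|p_{l+1}(x_i)-u_i|\le2\rho_{l+1}$, and the later projections do not increase this distance. So in all cases $\min\{|p_{j-1}(x_i)-u_i|,\rho_j\}\le2\rho_{l+1}$.

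For $l\ge1$, we have $(2\rho_{l+1})^4=256\rho_l^4\le1024\rho_l^2\ip{b_l}{x_i}^2$. Therefore
\[
\cE_j\le4n\rho_1^4+1024\sum_{l<j}\rho_l^2\norm{b_l}_{\Sigma_j}^2 .
\]
The first term is at most $1$, because $\rho_1\le1/(8T)$. By \eqref{eq:blocks} and the induction hypothesis, $\norm{b_l}_{\Sigma_j}^2\le340\lambda_lS^3$. Since $\rho_l^2\lambda_l=c_1^2\ell$, we get $\cE_j\le1+Cc_1^2J\ell S^3\le\lambda S/144$ for large $c_2$. This closes the induction. The first two assertions of the proposition follow with $\xi=\xi_J$.

\medskip\noindent\textit{Step 4 (comparison with a Gaussian).} Condition also on the first $J-1$ blocks, and put $W_0=W(\tilde\Sigma_J)$. Let $\xi'$ be a copy of $\xi$ computed from independent labels $y_i'$. For any linear functional $f$ with $|f|\le\Gamma$, Lemma~\ref{lem:gauss}(a) gives $\operatorname{Var}f(\xi')\le\pi W_0^2$. Given $\xi$, choose such an $f$ with $f(\xi)=\Gamma(\xi)$. Chebyshev's inequality then yields
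\begin{equation}\label{eq:sym}
\Pr[\Gamma(\xi)>h+3W_0]\le2\Pr[\Gamma(\xi-\xi')>h].
\end{equation}
The variables $\iota_i=|y_i-y_i'|$ are independent Bernoulli variables with means $2w_i$. By Lemma~\ref{lem:matrix}, with high probability,
\[
\sum_{i\in\cI_J}\iota_ix_ix_i^\top\preceq4\Sigma_J+\lambda I\preceq8\tilde\Sigma_J .
\]
Given such $\iota_i$, we have $\xi-\xi'=\tilde\Sigma_J^{-1}\sum_i\varsigma_i\iota_ix_i$ with independent uniform signs $\varsigma_i$. By Jensen's inequality, the moments of $\Gamma(\xi-\xi')$ can only increase if each $\varsigma_i$ is replaced by $\sqrt{\pi/2}$ times a standard Gaussian. The resulting Gaussian vector has covariance at most $4\pi\tilde\Sigma_J^{-1}$. Lemma~\ref{lem:gauss}(c) with $q=C\ell$, Markov's inequality and \eqref{eq:sym} now give $\Gamma(\xi)\le C\sqrt\ell\,W_0$ with high probability.

Finally, let $M=\Sigma+\lambda S^2I$. By \eqref{eq:blocks}, $M\preceq2\Sigma_J+2\lambda S^2I\preceq4S^2\tilde\Sigma_J$. Hence $W_0\le2S\,W(M)$, and \eqref{eq:imp} gives $\norm{b_J}_M^2\le C\lambda S^4$. By Lemma~\ref{lem:gauss}(a),
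\[
\Gamma(\theta_J-\theta^*)\le\Gamma(\xi)+\Gamma(b_J)\le C\big(S\sqrt\ell+\sqrt\lambda S^2\big)W(M)\le C\sqrt\lambda\,\ell^2\,W(M).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kappa}}\label{app:kappa}

(a) Jensen's inequality for $x(1-x)$ gives $F_\pi'\le F_\pi(1-F_\pi)$, so $\kappa(\pi)\ge4$. For the upper bound, use $\sigma(u)=e^{u/2}\sqrt{\ds(u)}$ and the symmetry between $r$ and $r'$:
\[
2F_\pi(v)(1-F_\pi(v))=\E\Big[\sqrt{\ds(v-r)\ds(v-r')}\cdot2\cosh\frac{r-r'}2\Big]\le F_\pi'(v)\sqrt{\E[1/\ds(r-r')]}.
\]
The last step is the Cauchy--Schwarz inequality, together with $4\cosh^2(u/2)=1/\ds(u)$. Finally, $|r-r'|\le2BLH_\gamma$ gives $1/\ds(r-r')\le\kappa$.

(b) Let $F(v)=\E\,\sigma(v-Y)$. Each of $F$, $1-F$ and $F'$ is within a factor $e$ of its counterpart for $r$, so it suffices to treat $F$. The variable $Y$ takes values in an interval of length $S+2$. If $v$ is at or above the mode, then $Y$ has a nonincreasing density on $(v,\infty)$. Hence
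\[
\Pr[Y>v]\le(S+3)\Pr[v<Y\le v+1]\le CS\,F'(v).
\]
Moreover, $\sigma(Y-v)\le2\ds(Y-v)$ when $Y\le v$. Together, these give $1-F(v)\le CS\,F'(v)$. By symmetry, $F(v)\le CS\,F'(v)$ for $v$ at or below the mode. Thus $\kappa(\pi)\le CS^2$. \qed

\end{document}
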